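# Optimal Haplotype Assembly from Reads of Any Length and Any Layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequencing read reports, with errors, the alleles at a set of SNPs on one of two homologous chromosomes, without saying which. Sharp conditions for assembling a haplotype from such reads are known for a few regular sampling models, mostly with two SNPs per read. We give a sharp condition for every collection of reads, with no restriction on their lengths, gaps or positions. The Bhattacharyya union bound is always tight, up to an arbitrarily small change of exponent. As consequences we obtain explicit coverage formulas for reads of random shape and for very long reads. For gapless reads the threshold is attained in polynomial time.

## I. Introduction

A diploid genome carries two versions of each chromosome, one from each parent. They agree almost everywhere, and most of their differences lie at known sites called single nucleotide polymorphisms (SNPs). Genotyping finds the *heterozygous* sites, at which an individual carries two different alleles. The *haplotype* also records which alleles lie together on one chromosome.

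Sequencing gives direct evidence about the haplotype, because all the SNPs seen in one *read* come from the same chromosome. That chromosome is not identified, however, and the alleles may be misread. A short mate-pair typically links two SNPs. Long reads and linked reads can link many more, and their number and spacing vary from read to read and along the genome. We call the list of the sets of SNPs covered by the reads the *layout*.

In this paper, we determine when assembly is possible for every layout. Each allele is misread with a fixed probability $p\in(0,\frac12)$. For an error pattern $u$, let $B(u)$ be the Bhattacharyya coefficient between the laws of the data under two haplotypes that differ by $u$. It is an explicit product over the reads. With $Z(s)=\sum_{u\ne0}B(u)^s$, we show that the optimal error probability satisfies
$$\kappa\,\min\{1,Z(1+\epsilon)\}\le P_e\le Z(1),$$
where $\kappa>0$ depends only on $p$ and $\epsilon>0$. We also show that $P_e\to1$ whenever $Z(1+\epsilon)\to\infty$.

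Suppose in particular that reads fall uniformly along $n$ SNPs, and that each covers a random number $L$ of SNPs with spacings $W_1,\dots,W_{L-1}$. The number of reads needed is then asymptotically
$$\frac{n\log n}{\min\Big\{\mathbb E\big[L(1-b(1,L))\big],\ \mathbb E\big[\sum_{k<L}W_k(1-b(k,L))\big]\Big\}},$$
with $b$ defined in (1) below. Logarithms are natural throughout.

The coverage problem has been studied before. Si, Vikalo and Vishwanath [2] gave order-wise bounds for uniformly random pairs of SNPs. Kamath, Şaşoğlu and Tse [1] proved the formula above for $L=2$ and bounded spacing, using the free distance of a convolutional code. The closest later work is by Chen, Kamath, Suh and Tse [3]. They found sharp thresholds and fast algorithms for pairwise reads on rings, lines, grids and small-world graphs, and for $L$-SNP reads drawn from windows on a ring. For pairwise measurements on random graphs, sharp thresholds are given in [4], [5]. On general graphs, Chen, Suh and Goldsmith [6] gave necessary and sufficient conditions that agree up to constants when the graph is homogeneous. Ahn, Lee and Suh [7] treated one-bit measurements on uniformly random hypergraphs. To our knowledge, no sharp condition was known for general layouts of multi-SNP reads.

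Our converse borrows three ideas: a subgroup–coset inequality in the spirit of Sullivan [8], Karger's use of tree packings to count small cuts [9], and Frieze's use of concentration to strengthen a weak moment bound [10].

## II. A single noisy read

Write
$$\beta=2\sqrt{p(1-p)},\qquad \theta=2p(1-p),\qquad D=D(0.5\|\theta),\qquad J=\log\frac{1-p}{p}.$$
Consider a read of $L$ heterozygous SNPs, where one chromosome carries only zeros and the other only ones. The read equals $z\in\{0,1\}^L$ with probability
$$q_L(z)=\tfrac12\big(p^{|z|}(1-p)^{L-|z|}+p^{L-|z|}(1-p)^{|z|}\big),$$
where $|z|$ is the Hamming weight. For any $u$ of weight $k$, put
$$b(k,L)=\sum_z\sqrt{q_L(z)\,q_L(z\oplus u)}.\tag{1}$$
Thus $b(0,L)=1$, $b(k,L)=b(L-k,L)$ and $b(1,2)=2\sqrt{\theta(1-\theta)}=e^{-D}$.

**Lemma II.1.** *The function $k\mapsto b(k,L)$ is convex, and $b(k,L)\ge\beta^k$. There is $C_0=C_0(p)$ such that, for $k\le L/2$,*
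$$b(k,L)\le e^{-kD}\qquad\text{and}\qquad b(k,L)\le\beta^ke^{C_0k/L}.$$

*Proof.* By Cauchy–Schwarz, processing the data cannot decrease a Bhattacharyya coefficient. If the chromosome of origin is revealed, the coefficient is $\beta^k$. If we keep only the parities of $k$ disjoint pairs, each with one flipped and one unflipped SNP, it is $e^{-kD}$. This proves the first two bounds.

Subadditivity of the square root gives $b(k,L)\le\beta^k(1+\beta^{L-2k})$. For $1\le k\le L/2$ we have $\beta^{L-2k}\le C_0k/L$ with $C_0=\max\{4,\sup_LL\beta^{L/2}\}$, as one sees by treating $k\ge L/4$ and $k<L/4$ separately.

For convexity, let $\psi=\sqrt{q_L}$ and
$$\Delta\psi(z)=\psi(z)-\psi(z\oplus e_1)-\psi(z\oplus e_2)+\psi(z\oplus e_1\oplus e_2).$$
The operator $\Delta$ is self-adjoint, commutes with translations, and satisfies $\Delta^2=4\Delta$. Taking $u$ of weight $k$ with $u_1=u_2=0$, we get
$$b(k,L)-2b(k+1,L)+b(k+2,L)=\tfrac14\sum_z\Delta\psi(z)\,\Delta\psi(z\oplus u).$$
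Now $\psi$ is a log-convex, hence convex, function of $|z|$, so $(-1)^{z_1+z_2}\Delta\psi(z)\ge0$. Every term of the sum is therefore nonnegative. ∎

## III. Noisy reads covering arbitrary sets of SNPs

Let $S$ list the alleles of one chromosome at $n\ge2$ heterozygous SNPs. We name the chromosomes so that $S$ lies in the group $\mathcal U=\{u\in\{0,1\}^n:u_1=0\}$. A layout is a finite list of nonempty sets $R_r\subseteq[n]$, with repeats allowed, and $L_r=|R_r|$. The assembler knows the layout and observes
$$Y_{ri}=S_i\oplus\sigma_r\oplus\xi_{ri},\qquad i\in R_r,$$
where the origins $\sigma_r\sim\mathrm{Bern}(\frac12)$ and the errors $\xi_{ri}\sim\mathrm{Bern}(p)$ are all independent.

Let $P_u$ be the law of $Y$ when $S=u$, and let $P_e$ be the least error probability when $S$ is uniform on $\mathcal U$. By symmetry, the maximum-likelihood (ML) assembler with random tie-breaking has error probability $P_e$ for every $S$. So $P_e$ is also the minimax error probability.

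An *array* is a family of bits $v=(v_{ri})$ indexed like $Y$, and $|v_r|$ is its weight on read $r$. We regard $u\in\mathcal U$ as the array $u_{ri}=u_i$. Define
$$B(v)=\prod_rb(|v_r|,L_r),\qquad Z(s)=\sum_{u\in\mathcal U\setminus\{0\}}B(u)^s.$$

**Theorem III.1.** *Fix $p\in(0,\frac12)$ and $\epsilon,\delta>0$. There are constants $\kappa=\kappa(p,\epsilon)>0$ and $Z_0=Z_0(p,\epsilon,\delta)$ such that, for every $n$ and every layout:*

*(a) $\kappa\min\{1,Z(1+\epsilon)\}\le P_e\le Z(1)$;*

*(b) if $Z(1+\epsilon)\ge Z_0$, then $P_e\ge1-\delta$.*

The upper bound is the usual union bound, since
$$P_0\big(P_u(Y)\ge P_0(Y)\big)\le\sum_y\sqrt{P_0(y)P_u(y)}=B(u).$$
The difficulty in the converse is that the error events may share reads in an arbitrary way. After two preliminary steps, we treat layouts with a large minimum cut, and then all layouts.

### A. Cut weights

For an array $v$, let
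$$G(v)=\sum_r\frac{|v_r|(L_r-|v_r|)}{L_r},\qquad \gamma=\min_{u\in\mathcal U\setminus\{0\}}G(u).$$
If we place a clique with edge weights $1/L_r$ on each read, then $G(u)$ is the weight of the cut defined by $u$, and $\gamma$ is the minimum cut. For $t\ge0$, put
$$f_t(v)=B(v)e^{-tG(v)},\qquad\Phi(t)=\sum_{u\ne0}f_t(u),\qquad m(g)=\sum_{u\ne0:\ G(u)\le g}B(u).$$
Complementing $v$ on a read does not change $f_t(v)$. For $t>0$ we have
$$\Phi(t)=\int_\gamma^\infty te^{-tg}m(g)\,dg.\tag{2}$$

**Lemma III.2.** *For every subgroup $\mathcal U'\subseteq\mathcal U$, every array $v$ and every $t\ge0$,*
$$\sum_{u\in\mathcal U'}f_t(u\oplus v)\le\sum_{u\in\mathcal U'}f_t(u).$$

*Proof.* The function $B$ is the autocorrelation of $\sqrt{P_0}$, so its Fourier coefficients on the group of arrays are nonnegative. The function $e^{-tG}$ is a product of factors
$$\tfrac12(1+e^{-t/L_r})+\tfrac12(1-e^{-t/L_r})(-1)^{v_{ri}\oplus v_{rj}}.$$
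Hence $f_t=\sum_\chi a_\chi\chi$, a sum over characters with all $a_\chi\ge0$. The left side equals $|\mathcal U'|\sum a_\chi\chi(v)$, summed over the characters trivial on $\mathcal U'$. This is largest at $v=0$. ∎

### B. Short and long reads

Take $S=0$ and fix $K\ge2$. Call a read *short* if $L_r\le K$, and *long* otherwise. A *cell* is either a whole short read or a single entry of a long read. Let $z$ be the array equal to $Y$ on short reads and to $\xi$ on long reads. Its law $\mu$ is a product over the cells.

For an array $v$, set
$$\Lambda_v=\frac{\mu(z\oplus v)}{\mu(z)}.$$
Then $\log\Lambda_v$ is a sum over cells. The term of cell $a$ depends only on $z_a$ and has absolute value at most $J|v_a|$.

For $u\in\mathcal U$, let $\bar u$ be the array obtained by complementing $u$ on every read with $|u_r|>L_r/2$. Since $|\bar u_r|\le L_r/2$ for every read and $|\bar u_a|\le K/2$ for every cell,
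$$\sum_a|\bar u_a|\le2G(u),\qquad\sum_a|\bar u_a|^2\le KG(u),\qquad\Lambda_{\bar u}\ge e^{-2JG(u)}.\tag{3}$$
For $\mathcal F\subseteq\mathcal U\setminus\{0\}$, write $\Sigma_{\mathcal F}=\sum_{u\in\mathcal F}\Lambda_{\bar u}$.

**Lemma III.3.** *For every $K$ and $\mathcal F$,*
$$(1-P_e)^2\le\mathbb E\frac1{1+\Sigma_{\mathcal F}},\qquad P_e\ge\frac12\,\mathbb E\frac{\Sigma_{\mathcal F}}{1+\Sigma_{\mathcal F}}.$$

*Proof.* Let $\pi$ be the posterior for uniform $S$. Then
$$(1-P_e)^2=\big(\mathbb E\max_u\pi(u|Y)\big)^2\le\mathbb E\sum_u\pi(u|Y)^2=\mathbb E\,\pi(S|Y).\tag{4}$$
By symmetry, the right side is the mean of $\big(1+\sum_{u\ne0}P_u(Y)/P_0(Y)\big)^{-1}$ when $S=0$. Weighting by $\Lambda_{\bar u}$ turns the law of $Y$ into that of $Y\oplus\bar u$, which is $P_u$. Therefore $P_u(Y)/P_0(Y)=\mathbb E[\Lambda_{\bar u}\mid Y]$, and Jensen's inequality gives the first claim. The second follows from $2P_e\ge1-(1-P_e)^2$. ∎

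### C. The minimum cut is large

The next lemma shows that the error events overlap little once $\Phi(t)$ is bounded for a small $t$.

**Lemma III.4.** *For each $\eta\in(0,1)$ there are $K_0$ and $\gamma_0$, depending only on $p$ and $\eta$, with the following property. If $g\ge\gamma\ge\gamma_0$, then there are $K\in[2,K_0]$ and a nonempty $\mathcal F\subseteq\{u\ne0:G(u)\le g\}$ such that, for all $t\ge0$,*
$$\mathbb P\Big(\Sigma_{\mathcal F}\ge\max\{1,e^{-\eta g}m(g)\}\Big)\ge e^{-\eta g/K}\,\frac{m(g)e^{-tg}}{1+\Phi(t)}.$$

*Proof.* See Appendix B. ∎

To raise this probability to nearly one, we use the following form of concentration [11, Theorems 3.1 and 6.7]. Let $F$ be a function of independent variables, and let $F_a$ be its infimum over the $a$-th variable. If $\sum_a(F-F_a)^2\le V$ always, then
$$\operatorname{Var}F\le V,\qquad\mathbb P(F\ge\mathbb EF+x)\le e^{-x^2/(2V)}\quad(x\ge0).\tag{5}$$

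**Lemma III.5.** *For all $t_0,\delta>0$ there is $\gamma_1=\gamma_1(p,t_0,\delta)$ such that $\gamma\ge\gamma_1$ and $\Phi(t_0)\ge1$ together imply $P_e\ge1-\delta$.*

*Proof.* Fix $\eta\in(0,1)$ with $\eta+\sqrt{8\eta}\,J\le t_0/4$, and take $\gamma_1>\max\{\gamma_0,1/t_0\}$. Implied constants below depend only on $p$ and $t_0$.

Since $\Phi$ decreases continuously to zero, $\Phi(t)=1$ for some $t\ge t_0$. As $\int_\gamma^\infty t(tg)^{-2}dg<1$, equation (2) gives a $g\ge\gamma$ with $m(g)\ge e^h/h^2$, where $h=tg$. Note that $g\le h/t_0$ and $h\ge t_0\gamma_1$.

Take $K$ and $\mathcal F$ from Lemma III.4, and let $F=\log\Sigma_{\mathcal F}$. Then
$$\mathbb P(F\ge h-2\log h-\eta g)\ge\frac{e^{-\eta g/K}}{2h^2}.\tag{6}$$
Changing cell $a$ multiplies $\Lambda_{\bar u}$ by at least $e^{-2J|\bar u_a|}$. With the weights $\omega_u=\Lambda_{\bar u}/\Sigma_{\mathcal F}$, Jensen's inequality gives $F-F_a\le2J\sum_u\omega_u|\bar u_a|$. By Cauchy–Schwarz and (3), we may use (5) with $V=4J^2Kg$. Comparing it with (6),
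$$\begin{aligned}\mathbb EF&\ge h-2\log h-\eta g-\sqrt{2V\big(\eta g/K+\log(2h^2)\big)}\\&\ge h-(\eta+\sqrt{8\eta}\,J)g-O(\sqrt{h\log h}).\end{aligned}$$
This is at least $h/2$ when $\gamma_1$ is large. Chebyshev's inequality then gives $\mathbb P(F<h/4)\le16V/h^2=O(1/h)$. By Lemma III.3, $(1-P_e)^2\le e^{-h/4}+O(1/h)$, which is at most $\delta^2$ for large $\gamma_1$. ∎

### D. The minimum cut is arbitrary

*Proof of Theorem III.1.* Lemma II.1 gives $B(u)\le e^{-DG(u)}$. With $t_0=\epsilon D/2$, it follows that
$$Z(1+\epsilon)\le\Phi(2t_0)\le\Phi(t_0).$$

For the lower bound in (a), take $\eta=\frac12\min\{1,t_0\}$ and $\gamma^*=\max\{\gamma_0(p,\eta),\gamma_1(p,t_0,\frac12)\}$. There are three cases.

1. If $\gamma<\gamma^*$, apply Lemma III.3 to a single minimum cut. By (3), $P_e\ge\frac14e^{-2J\gamma^*}$.
2. If $\gamma\ge\gamma^*$ and $\Phi(t_0)\ge1$, then $P_e\ge\frac12$ by Lemma III.5.
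3. Otherwise, Lemmas III.3 and III.4 give $P_e\ge\frac18m(g)e^{-3t_0g/2}$ for every $g\ge\gamma$. Substituting in (2) gives $\Phi(2t_0)\le32P_e$.

This proves (a).

For (b), let $\gamma_1=\gamma_1(p,t_0,\delta)$ and $N_0=\lceil e^{2J\gamma_1}/\delta^2\rceil$. Let $\mathcal F=\{u\ne0:G(u)<\gamma_1\}$. If $|\mathcal F|\ge N_0$, then $\Sigma_{\mathcal F}\ge\delta^{-2}$ by (3), and Lemma III.3 gives the claim.

Otherwise, for each $u\in\mathcal F$ choose $i$ with $u_i=1$, and add $\lceil2\gamma_1\rceil$ reads covering $\{1,i\}$. Adding reads cannot increase $P_e$, and the new layout has minimum cut at least $\gamma_1$. The patterns that vanish at all the chosen SNPs form a subgroup $\mathcal U'$ of index at most $2^{N_0}$, on which $f_{t_0}$ is unchanged. Applying Lemma III.2 to each coset in the original layout,
$$1+\Phi_{\rm new}(t_0)\ge\sum_{u\in\mathcal U'}f_{t_0}(u)\ge2^{-N_0}(1+\Phi(t_0)).$$
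With $Z_0=2^{N_0+1}$ we get $\Phi_{\rm new}(t_0)\ge1$, and Lemma III.5 applies. ∎

The slack $\epsilon$ can be absorbed by an arbitrarily small change in $p$. The union bound therefore finds the exact noise tolerance of any sequence of layouts.

**Corollary III.6.** *Fix a sequence of layouts, and write $Z_p$ for $Z$ at error rate $p$. Let $p_c=\sup\{p\in(0,\frac12):Z_p(1)\to0\}$, with $\sup\emptyset=0$. Then $P_e\to0$ for every $p\in(0,p_c)$, and for no $p\in(p_c,\frac12)$.*

*Proof.* Let $p'<p$ and $1\le k\le L/2$. A read at rate $p$ is obtained from one at rate $p'$ by a channel with positive transition probabilities. The two laws compared in (1) are distinct, so Cauchy–Schwarz is strict and $\log b_{p'}(k,L)/\log b_p(k,L)>1$. By Lemma II.1, this ratio tends to $\log\beta_{p'}/\log\beta_p>1$ as $L\to\infty$, uniformly in $k$. It is thus always at least $1+\epsilon$, for some $\epsilon=\epsilon(p,p')>0$. Hence $Z_{p'}(1)\le Z_p(1+\epsilon)\le Z_p(1)$, and both claims follow from Theorem III.1(a). ∎

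*Remark 1.* If the layout is random and independent of the haplotype, origins and errors, we may condition on it. Assembly then succeeds with high probability if $Z(1)\to0$ in probability. It fails with high probability if $Z(1+\epsilon)\to\infty$ in probability for some $\epsilon>0$.

## IV. Noisy reads with uniform SNP coverage

We now evaluate the threshold in two random models, each with a sampling rate proportional to a constant $c$. We call $c(p)$ the *optimal coverage* if the error probability, averaged over the layout, tends to $0$ for $c>c(p)$ and to $1$ for $c<c(p)$. Reads that overhang the chromosome are clipped to $[n]$.

### A. The law of the read shape is fixed

A *shape* is a set of integers $R=\{0=x_1<\dots<x_L\}$ with $L\ge2$. Its spacings are $W_k=x_{k+1}-x_k$, and its span is $W=x_L$. Fix a law on shapes with $\mathbb E[W\log W]<\infty$. Assume that the spacings that occur have greatest common divisor $1$, since otherwise the reads cannot connect the SNPs.

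For every shape $R$ and $j\in\mathbb Z$, the translate $R+j$ is read $\mathrm{Poiss}(c\,\mathbb P(R)\log n)$ times, independently. The expected number of reads meeting $[n]$ is $(1+o(1))cn\log n$.

Say that $u$ has a *switch* at $i$ if $u_i\ne u_{i+1}$, and that it *splits* a set if it is not constant there. For a shape $R$ and $u\in\{0,1\}^{\mathbb Z}$, put
$$\phi(k)=1-b(k,L),\qquad d_R(u)=\sum_{j\in\mathbb Z}\phi\Big(\sum_{i\in R+j}u_i\Big).$$
The next lemma takes the place of the free distance computation in [1].

**Lemma IV.1.** *Let $u$ have a finite, nonzero number of switches. If this number is even, then $d_R(u)\ge L\phi(1)$, with equality for a single flipped SNP. If it is odd, then $d_R(u)\ge\sum_{k<L}W_k\phi(k)$, with equality for a single switch.*

*Proof.* The equalities follow by counting translates. For the inequalities, we may assume that $u$ vanishes far to the left.

In the even case $u$ has finite support, with extreme points $i_0\le i_1$. It splits the $L$ distinct translates $R+i_0-x_L$ and $R+i_1-x_k$, $k<L$. Each contributes at least $\phi(1)$, because $\phi$ is concave and symmetric.

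In the odd case, choose $N\ge1$ with $u_i\le u_{i+N}$ for all $i$. Form the matrix whose rows are the shifts $(u_{i+\ell})_{i\in\mathbb Z}$, $1\le\ell\le N$. Its column sums are nondecreasing and run from $0$ to $N$. So if we move the ones of each column to the top, every row becomes a single switch.

On any set of $L$ columns, the top $k$ rows now hold at least as many ones as any $k$ rows did before. The new row sums therefore majorize the old ones, and by concavity the sum of $\phi$ over the rows has not increased. Summing over the translates of $R$ gives $Nd_R(u)\ge N\sum_kW_k\phi(k)$. ∎

**Theorem IV.2.** *In this setting the optimal coverage is $c(p)=1/\min\{d_{\rm flip},d_{\rm switch}\}$, where*
$$d_{\rm flip}=\mathbb E\big[L(1-b(1,L))\big],\qquad d_{\rm switch}=\mathbb E\Big[\sum_{k<L}W_k(1-b(k,L))\Big].$$

*Proof.* Let $c>c(p)$. Choose $w$ so that the shapes of span at most $w$ have spacings with greatest common divisor $1$, and so that $cd>1$. Here $d$ is the smaller of their contributions to $d_{\rm flip}$ and $d_{\rm switch}$. Discard all other reads.

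Divide the switches of $u\in\mathcal U$ into clusters, starting a new cluster whenever consecutive switches are more than $w$ apart. Let $u_C\in\mathcal U$ have only the switches of cluster $C$. No read straddles switches of two clusters, so $B(u)=\prod_CB(u_C)$ with independent factors. Summing over all possible clusters,
$$1+\mathbb EZ(1)\le\exp\Big(\sum_C\mathbb EB(u_C)\Big).$$

Join two SNPs if their distance is a spacing of a retained shape. Any window of $2w$ consecutive SNPs is then connected. To see this, write the required displacement as a signed sum of spacings. Step right from the left half and left from the right half until the steps of one sign run out, and then take the remaining steps.

Each switch of $u_C$ thus lies within $2w$ of a joined pair that $u_C$ splits, and some retained translate covers this pair. One translate serves a bounded number of switches in this way. Hence $\mathbb EB(u_C)\le n^{-a|C|}$ for a constant $a>0$. If $C\subseteq[w,n-w]$, clipping plays no role, and Lemma IV.1 also gives $\mathbb EB(u_C)\le n^{-cd}$.

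At most $w^{j-1}$ clusters of size $j$ start at a given position, and at most as many end there. Therefore
$$\sum_C\mathbb EB(u_C)\le\sum_{j\ge1}w^j\big(n^{1-\max\{cd,\,aj\}}+2n^{-aj}\big)\to0,$$
which proves sufficiency.

Now let $c<c(p)$. Let $u^{(i)}$ be the flip at $i$ if $d_{\rm flip}\le d_{\rm switch}$, and the switch at $i$ otherwise. Let $X_i=B(u^{(i)})^{1+\epsilon}$, computed with unclipped reads; clipping can only increase it. By dominated convergence we may choose $\epsilon>0$ so that $\mathbb EX_i=n^{-1+2\delta}$ with $0<\delta<\frac12$.

Let $X$ be the sum of $X_i$ over the multiples of $\lceil n^\delta\rceil$ in $[2,n-1]$, so that $\mathbb EX\to\infty$. The pattern $u^{(i)}$ splits at most $W+1$ translates of a shape, and a translate also split by $u^{(j)}$ has span at least $|i-j|$. For distinct indices in the sum, the Poisson generating function gives
$$\frac{\mathbb EX_iX_j}{\mathbb EX_i\,\mathbb EX_j}\le\exp\Big(c\log n\cdot\mathbb E\big[(W+1)\mathbf 1\{W\ge n^\delta\}\big]\Big)\to1.$$
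Also $X_i^2\le X_i$. By Chebyshev's inequality, $Z(1+\epsilon)\ge X\to\infty$ in probability, and Remark 1 applies. ∎

*Remark 2.* For $L=2$ the denominator is $\min\{2,\mathbb EW\}(1-e^{-D})$, which recovers the main theorem of [1] and extends it to unbounded $W$. For every law of shapes in Theorem IV.2, ML assembly from the retained reads is a Viterbi recursion with $2^w$ states.

### B. The read length grows with $n$

Fix $\alpha\in(0,1)$ and let $L=\lceil n^\alpha\rceil$. Each interval of $L$ consecutive integers is read $\mathrm{Poiss}(c\log n/L)$ times, independently. A SNP is then covered by $c\log n$ reads on average.

**Theorem IV.3.** *In this setting the optimal coverage is*
$$c(p)=\min_{0<s\le1}\frac{1-\alpha+\alpha s}{1-\beta^s}.$$

*Proof.* Let $s$ attain the minimum, and let $\delta>0$ be small.

Suppose $c>c(p)$, so that in particular $c>1-\alpha$. Divide $[n]$ into blocks with lengths between $\delta L$ and $2\delta L$, and keep the reads that contain a whole block. Every two adjacent blocks lie in a common read, except with probability $O(n^{1-\alpha-(1-4\delta)c})\to0$. For two reads sharing a block, a majority vote finds their relative origin with error probability at most $e^{-\delta LD}$. With high probability we thus learn all the origins, up to a common flip.

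Given the origins, a vote among the $N_j$ reads containing block $j$ errs at any one of its SNPs with probability at most $\beta^{N_j}$. Here $N_j$ is Poisson with mean at least $(1-2\delta)c\log n$. Following Gallager [15], we bound the remaining error probability by
$$\mathbb E\min\Big\{1,\sum_jL\beta^{N_j}\Big\}\le\sum_jL^s\,\mathbb E\beta^{sN_j}=O\big(n^{1-\alpha+\alpha s-(1-2\delta)c(1-\beta^s)}\big)\to0.$$

Suppose $c<c(p)$. Put $\lambda=\log(1/\beta)$, $x=\beta^s$ and $I=1-x+x\log x>0$. Optimality of $s$ gives $\alpha\le c(p)\lambda x$, with equality if $s<1$. It follows that
$$c(p)I\le1-\alpha,\qquad c(p)(I+\lambda x)=1.$$
Take $c'=(1+\delta)c<c(p)$. Place $\Theta(n^{1-\alpha})$ blocks of length $\lfloor\delta L\rfloor$ in $[2,n]$, at least $2L$ apart. The numbers of reads meeting them are independent Poisson variables with means at most $c'\log n$. By Stirling's formula, each is at most $xc'\log n$ with probability at least $n^{-c'I-o(1)}$.

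Since $c'I<1-\alpha$, with high probability at least $n^{1-\alpha-c'I-o(1)}$ blocks have this property. Every single flip in such a block has $B\ge\beta^{xc'\log n}$. Hence, for small $\epsilon$,
$$Z(1+\epsilon)\ge n^{1-c'(I+(1+\epsilon)\lambda x)-o(1)}\to\infty,$$
and Remark 1 applies. ∎

*Remark 3.* The minimum equals $1/(1-\beta)$ when $\alpha\le\beta\log(1/\beta)/(1-\beta)$, and is strictly smaller otherwise. Yet single flips alone make $\mathbb EZ(1)\to\infty$ for every $c<1/(1-\beta)$. For long reads, averaging the union bound over the layout can therefore give the wrong threshold. This is why Theorem III.1 is stated for the realized layout.

## V. Gapless reads with non-uniform coverage

We return to deterministic layouts, and suppose that every $R_r$ is an interval. The lengths and positions are otherwise arbitrary. Dynamic programming over the origins of the reads takes time exponential in the depth of coverage [12], [13]. Voting first at the deeply covered positions makes it polynomial.

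**Theorem V.1.** *For fixed $p$, there is an assembler with error probability at most $4P_e+1/n$ on every layout of intervals. It uses a number of arithmetic operations polynomial in $n$ and the number of reads.*

*Proof.* Let $T=\lceil2\log n/D\rceil$. Whenever at least $T$ reads cover both $i$ and $i+1$, estimate $S_i\oplus S_{i+1}$ by majority. Each vote errs with probability at most $e^{-TD}\le n^{-2}$.

These parities merge the SNPs into intervals with one unknown bit each, and fewer than $T$ reads cross each boundary. A read inside an interval contributes a constant factor to the likelihood. Let the state of an interval be its bit together with the origins of the reads crossing its boundaries. The posterior, restricted to haplotypes with the voted parities, is then a Markov chain with at most $2^{2T+1}=n^{O(1)}$ states. Compute the marginal of each bit by the forward–backward recursion, and output the likelier value.

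The output is correct if the votes are correct and $\pi(S|Y)>\frac12$. By (4),
$$\mathbb P\big(\pi(S|Y)\le\tfrac12\big)\le2\,\mathbb E[1-\pi(S|Y)]\le4P_e.\qquad∎$$

*Remark 4.* For arbitrary layouts with gaps, Theorem III.1 is information-theoretic. We do not give an efficient assembler in that generality.

## Appendix

### A. Counting restrictions

We use the theorem of Nash-Williams and Tutte that a $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees [14].

**Lemma A.1.** *Suppose $\gamma\ge4$ and $K<\gamma\le g$, and let $\mathcal C$ be a set of at most $2g$ cells. The arrays $\bar v$, for $v\in\mathcal U$ with $G(v)\le g$, have at most $M=4\gamma^{48g/\gamma}$ distinct restrictions to $\mathcal C$.*

*Proof.* Start with the weighted graph of Section III-A. For each read with $L_r\ge\gamma$, add a vertex joined to the SNPs of $R_r$ by edges of weight $1$. Every cut still has weight at least $\gamma$, since it either splits the SNPs or separates a new vertex from all of them.

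Given $v$, label SNP $i$ by $v_i$. Label the vertex of a read by $1$ if that read is complemented in forming $\bar v$, and by $0$ otherwise. By (3), the edges with unequal labels have total weight at most $3g$.

The value of $\bar v$ on a cell of read $r$ is determined by the labels on $R_r$ if $L_r<\gamma$. If $L_r\ge\gamma$, the cell is a single entry and two labels determine it. The restriction to $\mathcal C$ is thus determined by the labels on a fixed set of at most $2g\gamma$ marked vertices.

The weights are rational, so we may scale them to even integers and apply the tree packing theorem. A cut of weight at most $3g$ contains on average at most $6g/\gamma$ edges of a tree in the packing. It therefore contains at most $12g/\gamma$ edges of each of at least half of the trees.

For each tree, list the marked vertices in depth-first order. A depth-first walk uses each edge twice. So each of our labelings changes value at most $d=24g/\gamma$ times along at least half of the lists. For a given list, the number of binary strings with at most $d$ changes is at most
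$$2\Big(\frac{2eg\gamma}{d}\Big)^d\le2\gamma^{2d},$$
where we used $d\le2g\gamma$. Double counting gives the bound $4\gamma^{2d}=M$. ∎

### B. Proof of Lemma III.4

Let $N=\lceil8C_0/\eta\rceil$ and $K_0=2^N$, and take $\gamma_0>K_0$.

We first choose $K$ and $\mathcal F$. For an array $v$, let
$$\tilde B(v)=\mathbb E\sqrt{\Lambda_v}=\prod_{L_r\le K}b(|v_r|,L_r)\prod_{L_r>K}\beta^{|v_r|}.$$
By Lemma II.1, $\tilde B(v)\le B(v)$ for every array, and
$$\log\frac{B(u)}{\tilde B(\bar u)}\le C_0\sum_{L_r>K}\frac{|\bar u_r|}{L_r}.$$
Multiply the right side by $K$ and sum over $K=2,4,\dots,2^N$. The powers of two below $L_r$ sum to at most $2L_r$, so by (3) the total is at most $4C_0G(u)$. Thus every $u$ with $G(u)\le g$ satisfies $\tilde B(\bar u)\ge e^{-\eta g/(2K)}B(u)$ for one of these $K$. By pigeonhole there are $K$ and $\mathcal F\subseteq\{u\ne0:G(u)\le g\}$ with
$$\tilde m:=\sum_{u\in\mathcal F}\tilde B(\bar u)\ge e^{-\eta g/(2K)}\,\frac{m(g)}N.\tag{7}$$

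Next, define
$$X=\sum_{u\in\mathcal F}\sqrt{\Lambda_{\bar u}}\;\mathbf 1\{\Lambda_{\bar u}\ge1\},\qquad Q_u(z)=\frac{\sqrt{\mu(z)\mu(z\oplus\bar u)}}{\tilde B(\bar u)}.$$
The map $z\mapsto z\oplus\bar u$ preserves the probability measure $Q_u$ and inverts $\Lambda_{\bar u}$. Hence $Q_u(\Lambda_{\bar u}\ge1)\ge\frac12$. For $0<\rho\le1$, we obtain
$$\mathbb EX\ge\frac{\tilde m}2,\qquad\mathbb EX^{1+\rho}\le\sum_{u\in\mathcal F}\tilde B(\bar u)\,\mathbb E_{Q_u}X^\rho.\tag{8}$$

Fix $u\in\mathcal F$, and let $\mathcal C$ be the set of cells on which $\bar u$ is nonzero. By (3), $|\mathcal C|\le2g$. The measure $Q_u$ is a product over cells and agrees with $\mu$ outside $\mathcal C$. Group the patterns $v\in\mathcal F$ by the restriction $\tau$ of $\bar v$ to $\mathcal C$, and extend $\tau$ by zero to an array. By Lemma A.1 there are at most $M$ groups. For $v$ in the group of $\tau$,
$$\mathbb E_{Q_u}\big[\sqrt{\Lambda_{\bar v}}\ \big|\ z_{\mathcal C}\big]=\sqrt{\Lambda_\tau}\;\tilde B(\bar v\oplus\tau).$$

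The array $\bar v\oplus\tau$ is obtained by deleting ones from $\bar v$, which has weight at most $L_r/2$ on each read. Hence $G(\bar v\oplus\tau)\le g$, and
$$\tilde B(\bar v\oplus\tau)\le e^{tg}f_t(\bar v\oplus\tau)=e^{tg}f_t(v\oplus\tau).$$
By Lemma III.2, the sum of these terms over a group is at most $A=e^{tg}(1+\Phi(t))$. Since $x\mapsto x^\rho$ is concave and subadditive,
$$\mathbb E_{Q_u}X^\rho\le A^\rho\sum_\tau\mathbb E_{Q_u}\Lambda_\tau^{\rho/2}.\tag{9}$$

To bound these moments, average over the symmetry $z\mapsto z\oplus\bar u$. This gives
$$\mathbb E_{Q_u}\log\Lambda_\tau=\frac12\,\mathbb E_{Q_u}\log\frac{\mu(z\oplus\tau)\,\mu(z\oplus\bar u\oplus\tau)}{\mu(z)\,\mu(z\oplus\bar u)}=\mathbb E_{Q_u}\log\frac{Q_u(z\oplus\tau)}{Q_u(z)}\le0,$$
because the last expectation is minus a relative entropy. Under $Q_u$, the variable $\log\Lambda_\tau$ is a sum of independent terms bounded by $J|\tau_a|$, and $\sum_a|\tau_a|^2\le Kg$ by (3). Hoeffding's lemma now gives $\mathbb E_{Q_u}\Lambda_\tau^{\rho/2}\le e^{\rho^2J^2Kg/8}$. Together with (8) and (9),
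$$\mathbb EX^{1+\rho}\le\tilde m\,A^\rho M\,e^{\rho^2J^2Kg/8}.$$

By (8) and Hölder's inequality,
$$\frac{\tilde m}4\le\mathbb E\big[X\mathbf 1\{X\ge\tilde m/4\}\big]\le\big(\mathbb EX^{1+\rho}\big)^{1/(1+\rho)}\,\mathbb P(X\ge\tilde m/4)^{\rho/(1+\rho)}.$$
Therefore
$$\mathbb P(X\ge\tilde m/4)\ge\frac{\tilde m}{4A}\,(4M)^{-1/\rho}\,e^{-\rho J^2Kg/8}.\tag{10}$$

Take $\rho=\min\{1,\eta/(JK_0)^2\}$, so that the last factor is at least $e^{-\eta g/(8K)}$. Since $g\ge\gamma$,
$$\log(4N)+\rho^{-1}\log(4M)=O\Big(\frac{g\log\gamma}\gamma\Big),$$
with a constant depending only on $p$ and $\eta$. For large $\gamma_0$ this is at most $\eta g/(4K_0)$. By (7), the right side of (10) is then at least $e^{-\eta g/K}m(g)/A$, and $\tilde m/4\ge e^{-\eta g}m(g)$.

Finally, $\Sigma_{\mathcal F}\ge X$ always, and $X\ge1$ whenever $X>0$. The event in (10) thus implies $\Sigma_{\mathcal F}\ge\max\{1,e^{-\eta g}m(g)\}$. ∎
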